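# Anonymous Expropriation by a Politician

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agenda-setter designs a public-good mechanism whose outcome needs the votes of $q\ge2$ out of $n$ agents. Can anonymity stop her from expropriating the others? I study deterministic, anonymous, dominant-strategy mechanisms with a bounded public good and i.i.d. types whose density is bounded away from zero. Her value is finite if and only if $q\ge n-1$. Otherwise, if no voter may lose more than $\tau$, it equals $\kappa\tau+O(1)$, where $\kappa/(n-1)$ is the Turán density of the $(n-2)$-uniform hypergraph with $n-1$ vertices and $n-q+1$ edges. With five agents, finding $\kappa$ is the Frankl–Füredi problem ($q=3$) or Turán's tetrahedron problem ($q=2$). Provision can sometimes be determined without knowing $\kappa$. If $q=n-2$ and no voter may gain by lying and then defeating the proposal, near-optimal provision converges to its unanimity level as $\tau$ grows. Under the same requirement and for large $\tau$, simple majority among six agents is worth exactly the unanimity value plus $5\tau/4$, and no mechanism attains this value.

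## 1. Introduction

This paper asks how much protection anonymity gives to agents who can be outvoted.

The setting is that of Valvassori Bolgè (2024). One of $n$ agents, the politician, elicits the others' values for a public good. She then proposes a quantity and a vector of contributions, and needs $q$ votes, her own included. To stop her from naming a victim and sending him the bill, that paper lets contributions depend on reports but not on names. In its solutions, the outvoted agents are selected by their values.

Anonymity leaves a loophole. Suppose there are three voters and the politician needs one of them. She can charge a voter an arbitrary sum whenever the *other two* report values on opposite sides of the median. This rule uses no names, distorts no incentives, and never hits all three voters.

In general, the lists of reports that trigger such a charge form a hypergraph. The voting rule says that any $n-1$ of its vertices span at most $n-q$ edges. Maximizing the revenue from the charge is therefore a Turán problem. I show that no mechanism does better than such a charge, up to a bounded term.

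Throughout, mechanisms are deterministic and have dominant strategies, the public good is bounded, and types are i.i.d. with a density bounded away from zero. Voters share a reservation utility profile, which may be any Lipschitz function. There are three main results.

First, anonymity bounds the politician's payoff exactly when at most one agent can be outvoted. If more can be, and losses are capped at $\tau$, her value grows like $\kappa\tau$, where $\kappa$ is $n-1$ times a Turán density. The coefficient does not depend on preferences, the prior or the outside option.

Second, a losing voter may misreport so as to become pivotal and then vote the proposal down. When $q=n-2$ and mechanisms must be immune to this deviation, the politician's gain over unanimity is $\kappa\tau+o(1)$. Near-optimal provision then converges to provision under unanimity. In the limit, the spare votes are used only for redistribution.

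Third, for simple majority among six agents, I find the value of this problem exactly when $\tau$ is large, and show that it is not attained. In this committee, provision converges to its unanimity level even without the immunity requirement.

Sections 2 and 3 discuss applications and the literature. Sections 4 and 5 set up the problem, and Section 6 solves the example above. Section 7 states the main results and Section 8 their implications. Section 9 varies the assumptions and Section 10 concludes. Proofs are collected in the Appendix.

## 2. Applications

**Boards and committees.** Charters often combine a voting threshold with an equal-treatment clause. In the model, such a clause bounds redistribution if one dissent is tolerated, and fails to do so if two are.

**On-chain governance.** A deterministic contract can be audited for treating all addresses alike. Passing this audit guarantees little, because the messages of other participants can serve as a lottery that selects who pays.

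## 3. Related Literature

**Agenda-setting.** Romer and Rosenthal (1978) and Baron and Ferejohn (1989) study proposal power under complete information. Buchanan and Congleton (1998) advocate non-discrimination as a restraint on majorities. I quantify that restraint when payments can depend on reports.

**Symmetry in mechanism design.** Deb and Pai (2017) and Azrieli and Jain (2018) show that symmetric rules leave wide room for discrimination under Bayesian implementation. Rules under which an agent's treatment depends only on the others' messages appear in auction derandomization (Aggarwal et al., 2011) and impartial selection (Holzman and Moulin, 2013). Bian and Barber (2023) use a related symmetric leave-one-out construction in conformal prediction. My immunity requirement is a majority-rule analogue of the veto constraint of Compte and Jehiel (2009).

**Turán densities.** The densities that arise here are studied by Mantel (1907), Turán (1941), Frankl and Füredi (1984), Gunderson and Semeraro (2017), Sidorenko (2022), and Pikhurko, Yang and Zhu (2026). I use their results and determine no new density. The sampling and blow-up arguments in Lemma 2 are standard, and identity (5) is de Caen's (1983) count with its error terms retained. Clemen (2024) used sparse hypergraph colourings to gain a logarithmic factor in a lower bound for these densities. Lemma 4 uses a similar gain for a different purpose. I have not found the two structural statements, Lemmas 4 and 6, in the literature.

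**Closest contribution.** The model is due to Valvassori Bolgè (2024), whose Theorem 1 asserts a unique optimum under anonymity, with no cap on transfers. The coalitions in that paper's solutions depend on the reports. With such coalitions, the assertion fails for $2\le q\le n-2$. Indeed, take that paper's linear outside option and add the levy of Section 5 to the status quo. All its constraints hold, and the payoff is unbounded. Its unanimity problem is unaffected and serves as my benchmark.

## 4. Model

There are $n\ge3$ agents: an agenda-setter and $m=n-1$ voters. She votes for her own proposal and needs $q$ votes in all, where $2\le q\le n$. Write
$$k=n-q,\qquad r=n-2 .$$
Thus $k$ voters can be outvoted, and each voter faces $r$ others.

The public good is $g\in[0,\bar g]$ and costs $cg$, with $c>0$. Voter $i$ pays $t_i$ and obtains $\theta_i\phi(g)-t_i$. The function $\phi$ is continuous, strictly increasing and strictly concave, with $\phi(0)=0$. If the proposal fails, he obtains $\bar v(\theta_i)$.

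**Assumption 1.** Types are private and i.i.d. on $\Theta=[\underline\theta,\overline\theta]$, with density at least $\underline f>0$.

**Assumption 2.** The function $\bar v$ is Lipschitz with constant $\ell$.

Both assumptions are maintained unless stated otherwise. The stakes in the public good are measured by
$$\Lambda=\big(\phi(\bar g)+\ell\big)/\underline f .$$

The agenda-setter has a known type $\theta_a$ and covers the residual cost. Her payoff is
$$W=\mathbb E\Big[\theta_a\phi(g)-cg+\sum_{i=1}^m t_i\Big].$$

## 5. Anonymous Mechanisms

**Definition 1.** A *mechanism* consists of Borel functions $g:\Theta^m\to[0,\bar g]$ and $t_i:\Theta^m\to\mathbb R$, with each $t_i$ integrable, such that:

1. truthful reporting is dominant when the outcome $(g,t)$ is implemented;
2. permuting the reports leaves $g$ unchanged and permutes the contributions.

Voter $i$'s gain over the outside option is
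$$U_i(\theta)=\theta_i\phi(g(\theta))-t_i(\theta)-\bar v(\theta_i).$$
By anonymity, $U_i(\theta)=U(\theta_i,\theta_{-i})$, where $U$ is symmetric in its last $r$ arguments. The voter *loses* if $U_i(\theta)<0$.

The agenda-setter maximizes $W$ over mechanisms such that, at every profile,
$$\text{at most $k$ voters lose},\qquad U_i(\theta)\ge-\tau\ \text{ for all } i. \tag{$\mathcal P$}$$
Let $V(\tau)$ be the supremum.

The vote takes place after the reports, so a voter can deviate at both stages.

**Definition 2.** A mechanism is *sabotage-proof* if, whenever voter $i$ loses at $\theta$, at most $k-1$ other voters lose at $(y,\theta_{-i})$, for every $y\in\Theta$.

Suppose the others report truthfully and vote no exactly when they lose. Voter $i$ cannot gain from a deviation after which the proposal passes. He gains from defeating it exactly when he would otherwise lose, and he can defeat it exactly when some report makes $k$ others lose. Definition 2 therefore says that truthful reporting and sincere voting form an ex post equilibrium. Let $V^S(\tau)$ be the value of $(\mathcal P)$ over sabotage-proof mechanisms.

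For $k\ge1$, a mechanism in which the $k$ lowest types lose whenever types are distinct is not sabotage-proof. The lowest voter can report the highest value and then vote no.

### 5.1. Unanimity

Call a mechanism *voluntary* if nobody ever loses, and let $V_U$ be the supremum of $W$ over such mechanisms. This is the value under unanimity. It is finite, because voluntary contributions are bounded above.

**Lemma 1.** *There are a provision rule $g_U$ and a function $\beta:(0,\bar g]\to(0,\infty)$, the latter depending only on $\phi$, such that every voluntary mechanism with $W\ge V_U-\varepsilon$ satisfies*
$$\mathbb P(|g-g_U|>\eta)\le\frac{\varepsilon}{2c\beta(\eta)}\qquad\text{for all }\eta\in(0,\bar g].$$

In particular, any optimal mechanism under unanimity provides $g_U$ almost surely.

### 5.2. Levies

For a symmetric Borel set $A\subseteq\Theta^r$, let $N_A(\theta)$ be the number of voters $i$ with $\theta_{-i}\in A$. Call $A$ *admissible* if $N_A\le k$ everywhere. The *levy on $A$* raises $t_i$ by $\tau$ whenever $\theta_{-i}\in A$.

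An *$r$-graph* is a family of $r$-element sets, called edges. For $k\ge2$, call it *$k$-sparse* if every $r+1$ vertices span at most $k$ edges. Equivalently, it contains no copy of $H^r_{k+1}$, the $r$-graph with $r+1$ vertices and $k+1$ edges. Let $\mathrm{ex}(M)$ be the largest number of edges in a $k$-sparse $r$-graph on $M$ vertices. By averaging, $\mathrm{ex}(M)/\binom Mr$ is non-increasing in $M$. Its limit is the *Turán density* $\pi=\pi(H^r_{k+1})$. Set $\pi=0$ for $k\le1$, and define
$$\kappa=m\pi .$$

**Lemma 2.** *If $k\le1$, only the empty set is admissible. If $k\ge2$, the supremum of $\mathbb P(A)$ over admissible sets is $\pi>0$.*

The next lemma relates an arbitrary mechanism to a levy. For $Y\in\Theta^r$, define
$$h(Y)=\max\{0,-\min_sU(s,Y)\},$$
$$A=\{Y:\max_sU(s,Y)<0\},\qquad B=\{Y:h(Y)>0\}\setminus A .$$
On $A$ every type loses. On $B$ some types lose and some do not.

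**Lemma 3.** *Suppose that at most $k$ voters lose at every profile.*

1. *Refunding $h(\theta_{-i})$ to each voter $i$ gives a voluntary mechanism with payoff $W-m\mathbb Eh$. Hence $W\le V_U+m\mathbb Eh$.*
2. *The set $A$ is admissible.*
3. *For $Y\in B$, there is an interval $I(Y)$ of losing types with $h(Y)\le\Lambda\,\mathbb P(I(Y))$. For $y\in I(Y)$, we have $N_A(y,Y)\le k-1$.*
4. *If the mechanism is sabotage-proof, then $N_A(y,Y)\le k-1$ for all $Y\in B$ and all $y\in\Theta$.*

## 6. Four Agents

The example of the Introduction has $n=4$ and $q=2$. Here $r=k=2$, and an admissible set is a triangle-free graph on $\Theta$. The pairs on opposite sides of the median form a complete bipartite graph. The corresponding levy hits two voters with probability $3/4$, and nobody otherwise. By Mantel's theorem, $\pi(H^2_3)=1/2$, so no admissible levy raises more.

**Proposition 1.** *Let $n=4$, $q=2$ and $\tau\ge7\Lambda$. Then $V^S(\tau)=V_U+\frac32\tau$. Adding the median levy to any optimal voluntary mechanism attains this value.*

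When all three reports lie on one side of the median, the agenda-setter has votes to spare. She would like to use them to overcharge a voter. But that voter could move his report across the median, trigger the levy on the other two, and defeat the proposal.

## 7. Main Results

**Theorem 1.** *Let $2\le q\le n$ and $\tau\ge\Lambda$. Then*
$$V_U+\kappa\tau\ \le\ V^S(\tau)\ \le\ V(\tau)\ \le\ V_U+\kappa\tau+(k-\kappa)\Lambda .$$
*Without a cap on losses, the value is finite if and only if $q\ge n-1$, whether or not sabotage-proofness is imposed.*

The coefficient $\kappa$ is the supremum of the expected number of voters hit by an admissible levy. The remaining $k-\kappa$ dissenting votes are worth at most $\Lambda$ each.

This last term is the only reason to depart from unanimity provision. The next theorem shows that it vanishes in the limit when two voters can be outvoted and sabotage must be prevented.

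**Theorem 2.** *Let $n\ge4$ and $q=n-2$. As $\tau\to\infty$, with the other primitives fixed,*
$$V^S(\tau)=V_U+\kappa\tau+O\!\left(\frac{\log\log\tau}{\log\tau}\right).$$
*For any sabotage-proof mechanisms satisfying $(\mathcal P)$ with payoffs $V^S(\tau)-o(1)$, provision converges in probability to $g_U$.*

The proof needs neither the value of $\kappa$ nor a description of the extremal hypergraphs. It shows that, under any nearly optimal levy, a voter who is not charged can almost always make himself pivotal.

**Theorem 3.** *Let $n=6$ and $q=4$.*

1. *For $\tau\ge7\Lambda$, we have $V^S(\tau)=V_U+\frac54\tau$. No sabotage-proof mechanism satisfying $(\mathcal P)$ attains this value.*
2. *As $\tau\to\infty$, we have $V(\tau)=V_U+\frac54\tau+O(\tau^{-1}\log^2\tau)$. For any mechanisms satisfying $(\mathcal P)$ with payoffs $V(\tau)-o(1)$, provision converges in probability to $g_U$.*

The coefficient comes from $\pi(H^4_3)=1/4$. This was first proved by Baber, and again by Gunderson and Semeraro (2017), whose construction uses quadratic residues.

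Non-attainment and part 2 have a common cause. For most values of three of the reports, a nearly optimal $A$ must contain about a quarter of every interval of values of the fourth (Lemma 6). No measurable set does so exactly. A set that does so approximately leaves no long interval of types on which there are votes to spare.

## 8. Implications

### 8.1. Small Committees

Theorem 1 gives $\lim_{\tau\to\infty}V(\tau)/\tau=\kappa$. The first cases are as follows.

| $n$ | $q$ | Forbidden hypergraph | $\kappa$ |
|---|---|---|---|
| 4 | 2 | triangle | $3/2$ |
| 5 | 3 | tetrahedron minus an edge | between $8/7$ and $1.146$ |
| 5 | 2 | tetrahedron | between $20/9$ and $2.230$ |
| 6 | 4 | $H^4_3$ | $5/4$ |

The two ranges use the bounds reported by James, Lidický and Mubayi (2026). The conjectured optimality of the Frankl–Füredi density $2/7$ is equivalent to $V(\tau)/\tau\to8/7$ for simple majority among five agents. Turán's tetrahedron conjecture is equivalent to $V(\tau)/\tau\to20/9$ for $(n,q)=(5,2)$.

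### 8.2. Who Pays

**Corollary 1.** *Let $2\le q\le n-2$. For any mechanisms satisfying $(\mathcal P)$ with $\tau\to\infty$ and payoffs $V(\tau)-o(\tau)$,*
$$\mathbb P\big(U(s,\theta_{-i})<-\tau/2\big)\to\pi\quad\text{uniformly in }s\in\Theta .$$

In the limit, the keenest supporter of the public good is as likely to be expropriated as its strongest opponent. This holds for concave and convex reservation profiles alike.

### 8.3. Large Assemblies

**Corollary 2.** *For $2\le q\le n$, we have $k-\kappa\le13\sqrt n$. If $\tau\ge\Lambda$, every mechanism satisfying $(\mathcal P)$ with $W\ge V(\tau)-\varepsilon$ obeys*
$$\mathbb P(|g-g_U|>\eta)\le\frac{13\Lambda\sqrt n+\varepsilon}{2c\beta(\eta)}\qquad\text{for all }\eta\in(0,\bar g].$$

Fix preferences and the prior, and let cost be proportional to population, as in Mailath and Postlewaite (1990). If $\varepsilon=o(n)$, then $g-g_U\to0$ in probability, uniformly over voting thresholds. Sabotage-proofness is not needed here.

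## 9. Extensions

### 9.1. Dropping Anonymity

**Proposition 2.** *Without condition 2 of Definition 1, the value of $(\mathcal P)$ is $V_U+k\tau$ for every $\tau\ge\Lambda$.*

For large $\tau$, anonymity thus leaves the agenda-setter the share $\kappa/k$ of her gain from outvoting. The share is $0$ when $k=1$ and $5/8$ for simple majority among six. For simple majority among $n$, it tends to $1$.

### 9.2. Impartial Coalitions

One may strengthen sabotage-proofness by requiring that nobody can talk his way into the coalition.

**Proposition 3.** *Suppose that, at each profile, the mechanism must name at least $q-1$ voters who do not lose, and that a voter's report cannot affect whether he is named. Then the value of $(\mathcal P)$ is exactly $V_U+\kappa\tau$, for all $2\le q\le n$ and $\tau\ge0$.*

### 9.3. Collusion

**Proposition 4.** *Suppose that at most $k$ voters lose at every profile, and that no two voters can both strictly gain from a joint misreport when its outcome is implemented. Then no voter ever loses more than $2n\Lambda$.*

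Anonymity therefore does bound losses, for every $q\ge2$, if the mechanism must also withstand deviations by pairs.

### 9.4. Other Caps and Priors

A cap on contributions gives the same limit $V(\tau)/\tau\to\kappa$, because $U_i+t_i$ is bounded. I make no claim about provision under that cap.

The lower bound in Theorem 1 also holds for independent types with different densities. By Lyapunov's convexity theorem, the brackets in the proof of Lemma 2 can be chosen equally likely under every voter's prior.

## 10. Conclusions

In this model, anonymity bounds what an agenda-setter can extract only when at most one agent can be outvoted. Beyond that point, her extraction is governed by a Turán density.

I have not proved Theorem 2 for $k\ge3$. Its proof bounds the cliques of a conflict graph, and that step uses $k=2$. Whether provision converges to its unanimity level in every fixed committee with $k\ge3$ remains open.

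## Appendix. Proofs

### A.1. Proof of Lemma 1

For $x,x'\in[0,\bar g]$, put $\mu(x,x')=\phi^{-1}\big((\phi(x)+\phi(x'))/2\big)$. By concavity, $\mu(x,x')\le(x+x')/2$. Define
$$\beta(\eta)=\min_{|x-x'|\ge\eta}\big\{(x+x')/2-\mu(x,x')\big\}.$$
This is positive by strict concavity and compactness.

Let $(g,t)$ and $(g',t')$ be voluntary, with payoffs at least $V_U-\varepsilon$ and $V_U-\varepsilon'$. The constraints are linear in $(\phi(g),t)$, so $(\mu(g,g'),(t+t')/2)$ is a voluntary mechanism. Its payoff is at most $V_U$, and hence
$$c\beta(\eta)\,\mathbb P(|g-g'|\ge\eta)\le(\varepsilon+\varepsilon')/2 .$$

The provision rules of a maximizing sequence are therefore Cauchy in probability. Let $g_U$ be their limit. To conclude, let $g'$ run along an almost surely convergent subsequence and apply Fatou's lemma. ∎

### A.2. Proof of Lemma 2

If $(y,Z)\in A$, then $N_A(y,y,Z)\ge2$. This proves the first claim.

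Let $k\ge2$ and let $A$ be admissible. Draw independent types $x_1,\dots,x_M$, and make an $r$-set of indices an edge when its list of types lies in $A$. This $r$-graph is $k$-sparse. Taking expectations gives $\mathbb P(A)\binom Mr\le\mathrm{ex}(M)$, so $\mathbb P(A)\le\pi$.

Conversely, let $G$ be a $k$-sparse $r$-graph on $\{1,\dots,M\}$. Divide $\Theta$ into $M$ equally likely brackets. Let $A_G$ consist of the lists whose brackets are distinct and form an edge of $G$.

If the $m$ voters occupy distinct brackets, then $N_{A_G}\le k$. If voters $i$ and $j$ share a bracket, only $i$ and $j$ can be counted, so $N_{A_G}\le2\le k$. Thus $A_G$ is admissible, and
$$\mathbb P(A_G)=\frac{r!\,|G|}{M^r}\le\pi . \tag{1}$$
For extremal $G$, the left side tends to $\pi$ as $M\to\infty$. Taking $G$ to be a single edge shows that $\pi>0$. ∎

### A.3. Proof of Lemma 3

By incentive compatibility, $U(\cdot,Y)+\bar v$ is a maximum of affine functions with slopes in $[0,\phi(\bar g)]$. Hence $U(\cdot,Y)$ is Lipschitz with constant $L=\phi(\bar g)+\ell$. Since $\underline f(\overline\theta-\underline\theta)\le1$,
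$$\max_sU(s,Y)-\min_sU(s,Y)\le L(\overline\theta-\underline\theta)\le\Lambda . \tag{2}$$
The extrema can be computed over a countable dense set, so $h$, $A$ and $B$ are Borel. They are symmetric, and (2) shows that $h$ is integrable.

*Part 1.* The refund does not depend on the voter's own report, and it removes every loss.

*Part 2.* Every voter counted by $N_A$ loses.

*Part 3.* Choose $s_0,s_1$ with $U(s_0,Y)=-h(Y)$ and $U(s_1,Y)\ge0$. Then $|s_1-s_0|\ge h(Y)/L$. Let $I(Y)$ be the open interval of length $h(Y)/L$ that starts at $s_0$ and extends towards $s_1$. Its types lose, and its probability is at least $h(Y)/\Lambda$. For $y\in I(Y)$, the first voter loses at $(y,Y)$ but is not counted by $N_A$. Hence $N_A(y,Y)\le k-1$.

*Part 4.* The first voter loses at $(s_0,Y)$. Hence at most $k-1$ others lose at any $(y,Y)$, and he himself is not counted by $N_A$. ∎

### A.4. Proof of Theorem 1

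*Lower bound.* Add the levy on an admissible set $A'$ to a voluntary mechanism. Incentive compatibility and anonymity are preserved. Only charged voters can lose, and they lose at most $\tau$, so $(\mathcal P)$ holds.

If voter $i$ loses, then $\theta_{-i}\in A'$. He is then charged whatever he reports, so at most $k-1$ others are. The mechanism is therefore sabotage-proof. The levy raises $m\tau\mathbb P(A')$, and Lemma 2 gives the bound.

*Upper bound.* Take any mechanism satisfying $(\mathcal P)$, with $h,A,B$ as in Lemma 3. Let $u(Y)$ be the probability that a voter facing $Y$ loses. Then $m\mathbb Eu\le k$, and $u=1$ on $A$. Moreover, $h\le\tau$ on $A$ and $h\le\Lambda u$ on $B$. Put $a=m\mathbb P(A)$, so that $a\le\kappa$. Since $\tau\ge\Lambda$,
$$m\mathbb Eh\le\tau a+\Lambda(k-a)\le\kappa\tau+(k-\kappa)\Lambda . \tag{3}$$
Now apply Lemma 3(1).

*No cap.* If $k\ge2$, then $\kappa>0$ and the lower bound diverges with $\tau$. If $k\le1$, then $A$ is empty, and the argument for (3) gives $W\le V_U+k\Lambda$. ∎

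I record a consequence of Lemmas 1 and 3(1) for later use. If $W\ge V_U+\kappa\tau-\varepsilon$ and $m\mathbb Eh\le\kappa\tau+\gamma$, then the refunded mechanism is within $\varepsilon+\gamma$ of $V_U$. It has the same provision rule, so
$$\mathbb P(|g-g_U|>\eta)\le\frac{\varepsilon+\gamma}{2c\beta(\eta)} . \tag{4}$$

### A.5. Proof of Theorem 2

I use the following theorem of Shearer (1995). For each $t\ge4$ there is $c_t>0$ such that, for all large $D$, every graph with $p$ vertices, maximum degree at most $D$ and no $t$-clique has an independent set of size at least
$$c_t\,p\,\frac{\log D}{D\log\log D}.$$

**Lemma 4.** *Let $k=2$ and $r\ge2$. Let $A$ be admissible, and let $B$ be a symmetric Borel set disjoint from $A$. Suppose $N_A(y,Y)\le1$ for all $Y\in B$ and $y\in\Theta$. Put $\delta=\pi-\mathbb P(A)$. There are $b_r>0$ and $M_r$, depending only on $r$, such that for all integers $M\ge M_r$,*
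$$\mathbb P(B)\le\frac{M\delta+r^2}{\omega(M)},\qquad\text{where }\ \omega(M)=b_r\frac{\log M}{\log\log M}.$$

*Proof.* Passing to $M$ brackets costs $O(1/M)$ in density. I show that it allows a gain of $\omega(M)\mathbb P(B)/M$.

Draw $M$ independent types. As in A.2, let $G$ and $G'$ be the $r$-graphs induced by $A$ and $B$. They are disjoint, and $G$ is $2$-sparse. An $(r+1)$-set that contains an edge of $G'$ contains at most one edge of $G$.

*Step 1: a conflict graph.* An extremal $2$-sparse $r$-graph on $M$ vertices has density at least $\pi$. Intersecting $G'$ with a randomly relabelled copy of it shows that there is a $2$-sparse $G''\subseteq G'$ with $|G''|\ge\pi|G'|$.

Define a graph $\Gamma$ whose vertices are the edges of $G''$. Join $e$ and $e'$ if $|e\cup e'|=r+1$ and $e\cup e'$ contains an edge of $G$. The degrees of $\Gamma$ are at most $rM$.

*Step 2: its cliques are bounded.* A family of $r$-sets that pairwise meet in $r-1$ elements either lies in one $(r+1)$-set or has $r-1$ common elements. A clique of the first kind has at most two members, because $G''$ is $2$-sparse.

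A clique of the second kind is $\{Z\cup\{y\}:y\in T\}$, with $|Z|=r-1$. For distinct $y,y'\in T$, the set $Z\cup\{y,y'\}$ contains an edge of $G$. Since $G$ and $G'$ are disjoint, this edge is $(Z\setminus\{z\})\cup\{y,y'\}$ for some $z\in Z$. Colour the pair $\{y,y'\}$ with such a $z$.

A triangle $\{y,y',y''\}$ of colour $z$ would put three edges of $G$ in the $(r+1)$-set $(Z\setminus\{z\})\cup\{y,y',y''\}$. So there is no monochromatic triangle. By Ramsey's theorem, $|T|$ is bounded in terms of $r$.

*Step 3: adding edges.* By Shearer's theorem, for suitable $b_r$ and large $M$, the graph $\Gamma$ has an independent set $S$ with $|S|\ge\omega(M)|G'|/M$.

I claim that $G\cup S$ is $2$-sparse. An $(r+1)$-set contains at most two members of $S$.

- If it contains none, it has at most two edges of $G$.
- If it contains one, it has at most one edge of $G$.
- If it contains two, it has no edge of $G$, because $S$ is independent.

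Applying (1) to $G\cup S$ gives $|G|+\omega(M)|G'|/M\le\pi M^r/r!$ for every sample. Take expectations and divide by $\binom Mr$. For $M\ge r^2$,
$$\mathbb P(A)+\frac{\omega(M)}M\,\mathbb P(B)\le\pi\prod_{j=0}^{r-1}\Big(1-\frac jM\Big)^{-1}\le\pi+\frac{r^2}M .$$
This is the claimed inequality. ∎

Now take a sabotage-proof mechanism satisfying $(\mathcal P)$. By Lemma 3, its sets $A$ and $B$ satisfy the hypotheses of Lemma 4, and $h\le\Lambda$ on $B$. Let $M=\lfloor\tau/\Lambda\rfloor$, with $\tau$ so large that $M\ge M_r$ and $\omega(M)\ge1$. Then
$$\mathbb Eh\le\tau(\pi-\delta)+\Lambda\,\frac{M\delta+r^2}{\omega(M)}\le\tau\pi+\frac{\Lambda r^2}{\omega(M)} .$$
Lemma 3(1) and Theorem 1 give the value. Inequality (4) gives the convergence of provision. ∎

### A.6. Proofs of Proposition 1 and Theorem 3

Here $k=2$ and $r\in\{2,4\}$, so $\pi=1/r$ (Mantel, 1907; Gunderson and Semeraro, 2017). Let $A$ be admissible. Write $N=N_A$ and $\delta=1/r-\mathbb P(A)$. For $Z\in\Theta^{r-1}$ and $Y\in\Theta^r$, define
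$$d(Z)=\mathbb P\big((\theta_1,Z)\in A\big),\qquad\rho(Y)=\mathbb P\big(N(\theta_1,Y)=1\big).$$

Since $N\le2$, we have $\mathbf 1\{N=1\}=N-N(N-1)$. Given the types of all voters other than $i$ and $j$, the events $\theta_{-i}\in A$ and $\theta_{-j}\in A$ are independent, each with probability $d$. Thus $\mathbb E[N(N-1)]=mr\,\mathbb Ed^2$. Using $\mathbb EN=m\mathbb P(A)$ and $\mathbb Ed=\mathbb P(A)$, we obtain
$$\mathbb E\rho+mr\,\mathbb E(d-1/r)^2=m\delta . \tag{5}$$

**Lemma 5.** *For a sabotage-proof mechanism satisfying $(\mathcal P)$, we have $\mathbb P(B)\le20\delta/3$.*

*Proof.* For $j=1,\dots,r$, put $e_j(Y)=d(Y_{-j})-1/r$. If $Y\in B$, Lemma 3(4) gives
$$N(y,Y)=\sum_j\mathbf 1_A(y,Y_{-j})\le1\quad\text{for all }y .$$
Hence $\rho(Y)=1+\sum_je_j(Y)$. On $B$, therefore,
$$\rho+m\sum_je_j^2=1+\sum_j(e_j+me_j^2)\ge1-\frac r{4m}\ge\frac34 .$$
The left side is nonnegative on all of $\Theta^r$, and by (5) its mean is $m\delta\le5\delta$. Markov's inequality completes the proof. ∎

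For such a mechanism,
$$\mathbb Eh\le\tau\mathbb P(A)+\Lambda\mathbb P(B)\le\frac\tau r-\delta\Big(\tau-\frac{20}3\Lambda\Big). \tag{6}$$
For $\tau\ge7\Lambda$, Lemma 3(1) and Theorem 1 now give $V^S(\tau)=V_U+m\tau/r$. This proves the formula in Theorem 3(1). It also proves Proposition 1, since the median levy raises $3\tau/2$.

From now on, $r=4$. For $Z\in\Theta^3$, define
$$D(Z)=\sup_I\Big|\mathbb P\big(\theta_1\in I,\ (\theta_1,Z)\in A\big)-\tfrac14\mathbb P(I)\Big|,$$
where $I$ ranges over intervals.

**Lemma 6.** *Every admissible $A\subseteq\Theta^4$ has $\delta>0$ and $\mathbb ED\le C\sqrt\delta\,\log(1/\delta)$, where $C$ is an absolute constant.*

*Proof.* Passing to quantiles, assume that types are uniform on $[0,1]$. Let $w=\mathbf 1_A-\frac14$ and $w_i=w(\theta_{-i})$. Write $N=N'+N''$, where $N'$ counts voters $1,2$ and $N''$ counts voters $3,4,5$. Checking the cases $N=0,1,2$ gives
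$$(N'-N'')(N-2)=(N''-N')\mathbf 1\{N=1\}.$$
Expanding, and using that indicators equal their squares, this becomes
$$w_1w_2=\frac{w_1+w_2}4+\sum_{3\le i<j\le5}w_iw_j+\frac{N''-N'}2\,\mathbf 1\{N=1\}. \tag{7}$$

Let $R(\theta_1,\theta_2)$ be the conditional expectation of the last two terms, given $\theta_1$ and $\theta_2$. Integrating $w_iw_j$ over $\theta_i$ and $\theta_j$ yields $(d-\frac14)^2$, evaluated at the other three types. By (5),
$$\mathbb E|R|\le3\,\mathbb E(d-\tfrac14)^2+\tfrac12\mathbb E\rho\le\tfrac52\delta .$$

For a dyadic interval $J$, let $\psi_J$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Put $\alpha_J(Z)=\int_0^1\psi_J(y)w(y,Z)\,dy$.

Multiply (7) by $\psi_J(\theta_1)\psi_J(\theta_2)$ and take expectations. The term $(w_1+w_2)/4$ contributes nothing, because $w_i$ does not depend on $\theta_i$ and $\psi_J$ has mean zero. Hence
$$\mathbb E\alpha_J^2=\mathbb E[\psi_J(\theta_1)\psi_J(\theta_2)R]\le\int_{J\times J}|R| .$$
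Summing over the dyadic intervals of length $2^{-j}$ gives $\mathbb E\sum_J\alpha_J^2\le5\delta/2$. Also $|\alpha_J|\le2^{-j}$. Therefore
$$\mathbb E\max_{|J|=2^{-j}}|\alpha_J|\le\min\big\{2^{-j},\sqrt{5\delta/2}\big\}.$$

Consider the continuous function $x\mapsto\int_0^xw(y,Z)\,dy$ and its piecewise linear interpolants on the grids of mesh $2^{-j}$. The interpolant for $j=0$ has supremum norm $|d(Z)-\frac14|$. The interpolants for $j$ and $j+1$ differ by at most $\frac12\max_{|J|=2^{-j}}|\alpha_J(Z)|$. They converge uniformly to the function, and $D(Z)$ is at most twice its supremum norm. By (5), $\mathbb E(d-\frac14)^2\le\delta/4$. It follows that
$$\mathbb ED\le\sqrt\delta+\sum_{j\ge0}\min\big\{2^{-j},\sqrt{5\delta/2}\big\}.$$

If $\delta=0$, then $D(Z)=0$ for almost every $Z$. For such $Z$, the function $w(\cdot,Z)$ vanishes almost everywhere, which contradicts $|w|\ge\frac14$. Hence $0<\delta\le\frac14$, and the last display gives the bound. ∎

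For $\tau\ge7\Lambda$, inequality (6) and $\delta>0$ give $\mathbb Eh<\tau/4$. By Lemma 3(1), the value is not attained. This completes Theorem 3(1).

For part 2, take any mechanism satisfying $(\mathcal P)$. For $Y\in B$ and $y\in I(Y)$, Lemma 3(3) gives
$$\mathbf 1\{N(y,Y)=1\}=N(y,Y)=\sum_{j=1}^4\mathbf 1_A(y,Y_{-j}).$$
Integrating over $I(Y)$ yields $\mathbb P(I(Y))\le\rho(Y)+\sum_jD(Y_{-j})$. By Lemma 3(3), identity (5) and Lemma 6, there is an absolute constant $C'$ with
$$\mathbb E[h\mathbf 1_B]\le\Lambda(5\delta+4\,\mathbb ED)\le C'\Lambda\sqrt\delta\log(1/\delta).$$
With $T=\tau/\Lambda\ge3$, this gives
$$\mathbb Eh\le\frac\tau4+\Lambda\Big(C'\sqrt\delta\log(1/\delta)-T\delta\Big).$$

If $\delta\ge T^{-2}$, the bracket is at most $2C'\sqrt\delta\log T-T\delta\le C'^2T^{-1}\log^2T$. If $\delta<T^{-2}$, it is at most $2C'T^{-1}\log T$, because $\sqrt\delta\log(1/\delta)$ increases on $(0,e^{-2})$. Lemma 3(1), Theorem 1 and (4) complete the proof. ∎

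### A.7. Proofs for Section 8

*Corollary 1.* Let $\delta=\pi-\mathbb P(A)\ge0$. Theorem 1 and Lemma 3 give
$$\tau\pi-o(\tau)\le\mathbb Eh\le\tau\pi-\tau\delta-\mathbb E[(\tau-h)\mathbf 1_A]+\Lambda .$$
Hence $\delta\to0$. By Markov's inequality, also $\mathbb P(A\cap\{h\le\tau/2+\Lambda\})\to0$. For $\tau>2\Lambda$ and every $s$, inequality (2) gives
$$A\cap\{h>\tau/2+\Lambda\}\subseteq\{Y:U(s,Y)<-\tau/2\}\subseteq A .$$
The outer sets do not depend on $s$, and their probabilities tend to $\pi$. ∎

*Corollary 2.* The first claim is trivial for $k\le1$. For $2\le k\le r$, Theorem 1.2 of Pikhurko, Yang and Zhu (2026) states that
$$r\,\pi(H^r_{k+1})\ge k-1-4\Big(\sqrt{s\log(er/s)}+\log(er/s)\Big),\qquad s=\min\{k-1,\,r-k+1\}.$$
For $1\le s\le r$, we have $s\log(er/s)\le r$ and $\log(er/s)\le2\sqrt r$. Thus $\kappa\ge r\pi\ge k-1-12\sqrt r\ge k-13\sqrt n$. The second claim follows from Theorem 1, (3) and (4). ∎

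### A.8. Proofs for Section 9

*Proposition 2.* For the lower bound, start from a voluntary mechanism and charge $\tau$ to $k$ fixed voters.

For the upper bound, define $h_i$ and $u_i$ separately for each voter. The argument of A.3 gives $h_i\le\tau u_i$, since $\tau\ge\Lambda$. Hence $\sum_i\mathbb Eh_i\le k\tau$. After the refunds, nobody loses. Now average $\phi(g)$ and the contributions over all relabellings of the voters. The result is an anonymous voluntary mechanism. Its payoff is no smaller, because types are i.i.d. and $\phi^{-1}$ is convex. Thus $W\le V_U+k\tau$. ∎

*Proposition 3.* The levy mechanisms of A.4 qualify, by naming the uncharged voters. Conversely, if $h(\theta_{-i})>0$, voter $i$ is unnamed for some report, and hence for all. So $\{h>0\}$ is admissible, and $m\mathbb Eh\le\kappa\tau$. Apply Lemma 3(1). ∎

*Proposition 4.* Let $\lambda(Y)=\min_sU(s,Y)$. Fix $y,y'\in\Theta$ and $Z\in\Theta^{r-1}$. At $(y,y,Z)$, the first two voters have equal gains. If both report $y'$, their gains are again equal, and are at least $U(y',(y',Z))-\Lambda$. This deviation is unprofitable, so
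$$U(y,(y,Z))\ge U(y',(y',Z))-\Lambda .$$
By (2), $\lambda(y,Z)\ge\lambda(y',Z)-2\Lambda$.

At a constant profile, all voters have the same gain, which is nonnegative because $k<m$. Hence $\lambda(y,\dots,y)\ge-\Lambda$. Any $Y$ is reached from a constant list by changing at most $r-1$ coordinates. Therefore $\lambda(Y)\ge-(2r-1)\Lambda\ge-2n\Lambda$. ∎

## References

Aggarwal, G., Fiat, A., Goldberg, A. V., Hartline, J. D., Immorlica, N., and Sudan, M. (2011). Derandomization of auctions. *Games and Economic Behavior*, 72:1–11.

Azrieli, Y. and Jain, R. (2018). Symmetric mechanism design. *Journal of Mathematical Economics*, 74:108–118.

Baron, D. P. and Ferejohn, J. A. (1989). Bargaining in legislatures. *American Political Science Review*, 83:1181–1206.

Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 17:2044–2066.

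Buchanan, J. M. and Congleton, R. D. (1998). *Politics by Principle, Not Interest*. Cambridge University Press.

Clemen, F. C. (2024). Applications of sparse hypergraph colorings. arXiv:2406.01499.

Compte, O. and Jehiel, P. (2009). Veto constraint in mechanism design: Inefficiency with correlated types. *American Economic Journal: Microeconomics*, 1:182–206.

de Caen, D. (1983). Extension of a theorem of Moon and Moser on complete subgraphs. *Ars Combinatoria*, 16:5–10.

Deb, R. and Pai, M. M. (2017). Discrimination via symmetric auctions. *American Economic Journal: Microeconomics*, 9:275–314.

Frankl, P. and Füredi, Z. (1984). An exact result for 3-graphs. *Discrete Mathematics*, 50:323–328.

Gunderson, K. and Semeraro, J. (2017). Tournaments, 4-uniform hypergraphs, and an exact extremal result. *Journal of Combinatorial Theory, Series B*, 126:114–136.

Holzman, R. and Moulin, H. (2013). Impartial nominations for a prize. *Econometrica*, 81:173–196.

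James, D., Lidický, B., and Mubayi, D. (2026). Weighted Turán densities for hypergraphs. arXiv:2610.39085.

Mailath, G. J. and Postlewaite, A. (1990). Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 57:351–367.

Mantel, W. (1907). Vraagstuk XXVIII. *Wiskundige Opgaven met de Oplossingen*, 10:60–61.

Pikhurko, O., Yang, J., and Zhu, X. (2026). Turán densities of hypergraph augmentations. arXiv:2610.11757.

Romer, T. and Rosenthal, H. (1978). Political resource allocation, controlled agendas, and the status quo. *Public Choice*, 33(4):27–43.

Shearer, J. B. (1995). On the independence number of sparse graphs. *Random Structures & Algorithms*, 7:269–271.

Sidorenko, A. (2022). Turán numbers of $r$-graphs on $r+1$ vertices. arXiv:2205.02006.

Turán, P. (1941). On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok*, 48:436–452.

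Valvassori Bolgè, G. (2024). Mechanism design by a politician. arXiv preprint, first version June 2024.
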